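# Convergence and Collapse of Policy Gradient with an Entropy Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic algorithms such as A3C and PPO add an entropy bonus to the actor's objective but leave it out of the critic. In general, the resulting update is not the gradient of a fixed objective. Neu, Jonsson and Gómez (2017) conjectured that it does not converge. We prove this for tabular discounted problems with an exact critic, and we find **the exact discount factor above which the bonus can destroy performance**.

With two actions the threshold is $2/3$. If $\gamma\le 2/3$, no value ever drops by more than $3\tau$, where $\tau$ is the entropy coefficient, and the policy converges under every state weighting that keeps training all states. If $\gamma>2/3$, an arbitrarily small bonus can drive exact on-policy gradient updates from nearly the best possible return to nearly the worst. Under a periodic order of state updates, such a collapse can recur forever. For natural gradient updates with $A$ actions and state-dependent step sizes, the collapse threshold is exactly $A/(2A-1)$. Finally, for $\gamma\ge0.84$, the exact on-policy algorithm can fail to converge from almost every initialization, even though its fixed point is unique.

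## 1 Introduction

Policy gradient methods are among the most widely used reinforcement learning algorithms. To keep the policy from becoming deterministic too early, they usually include an entropy bonus (Williams and Peng, 1991). Examples include A3C (Mnih et al., 2016), PPO (Schulman et al., 2017b) and IMPALA (Espeholt et al., 2018). In these algorithms, the critic estimates the ordinary return, and the entropy gradient is added only at the states being trained.

Convergence theory mostly concerns a different algorithm, whose critic also accumulates future entropy (Mei et al., 2020; Cen et al., 2022; Labbi et al., 2026; Zorba et al., 2026). That algorithm ascends a fixed regularized objective. With the ordinary critic, the objective changes at every iteration. For this reason, Neu et al. (2017, Section 5.2) wrote of A3C that "we believe the algorithm does not converge". They also noted that uniqueness of its stationary point had not been established. Asadi and Littman (2017) exhibited multiple solutions of the corresponding fixed-point equation, but this does not determine whether the policy updates converge.

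One might still expect a small bonus to be harmless, since every fixed point is within $\mathcal O(\tau)$ of optimal. This leads to the following question.

> ***Q:** Does policy gradient with an entropy bonus converge, and does a small bonus cause only a small loss?*

### 1.1 Our Contributions

Both answers are negative in general, and both depend on the discount factor $\gamma$. Let $A$ be the number of actions and let $\gamma_A=A/(2A-1)$.

- For $\gamma\le\gamma_A$, we prove that no value ever drops by more than $(2A-1)\tau$. This covers natural gradient updates with any number of actions and ordinary gradient updates with two actions, under arbitrary state weights (see Section 3.1).

- For two actions and $\gamma\le2/3$, we prove global convergence to a unique fixed point for every $\tau>0$ (see Section 3.2).

- We show that both thresholds are exact. For every $\gamma>\gamma_A$ and every small $\tau$, a periodic update order can make a value swing forever across almost its entire possible range (see Section 4.1).

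- We show that the failures also occur with on-policy state weights. The return can collapse for every $\gamma>\gamma_A$. For $\gamma\ge0.84$, the iterates can fail to converge from almost every initialization, which proves the conjecture of Neu et al. in the discounted setting (see Section 4.2).

## 2 Preliminary: Policy Gradient with an Entropy Bonus

### 2.1 Problem Formulation

Consider a Markov decision process (MDP) with finitely many states, actions $\{0,\dots,A-1\}$ where $A\ge2$, transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Let $V^\pi$ and $Q^\pi$ be the ordinary, unregularized value functions, and let $V^*$ be the optimal value function. They take values in $[0,H]$, where $H=1/(1-\gamma)$. We write $V_t=V^{\pi_t}$ and $Q_t=Q^{\pi_t}$. The Shannon entropy is $\mathcal H$, and the coefficient $\tau>0$ is fixed.

Let $\pi_\theta(\cdot|s)=\mathrm{softmax}(\theta(s,\cdot))$. With an exact critic, the expected actor update of A3C is

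$$
\theta_{t+1}=\theta_t+\eta\sum_s\nu_t(s)\,\nabla_\theta\Big[\langle\pi_\theta(\cdot|s),Q_t(s,\cdot)\rangle+\tau\mathcal H(\pi_\theta(\cdot|s))\Big]_{\theta=\theta_t}.\tag{PG}
$$

Here $\nu_t$ is the distribution of the states trained at iteration $t$. We assume $0<\eta\le2/\tau$ throughout. The update is *on-policy* if $\nu_t$ is the normalized discounted state occupancy of $\pi_t$ from an initial distribution $\rho$. Other choices of $\nu_t$ describe minibatches and asynchronous updates.

The natural gradient, or KL-proximal, version is

$$
\pi_{t+1}(a|s)\ \propto\ \pi_t(a|s)^{1-\alpha_t(s)}\exp\big[\alpha_t(s)Q_t(s,a)/\tau\big],\qquad\alpha_t(s)\in[0,1],\tag{NPG}
$$

where $\pi_0$ has full support. The choice $\alpha_t(s)\equiv1$ gives the idealized A3C iteration $\pi_{t+1}\propto e^{Q_t/\tau}$ written down by Neu et al. (2017).

**Definition 1 (Fixed Point).** A policy $\pi$ is a *fixed point* if $\pi(\cdot|s)=\mathrm{softmax}(Q^\pi(s,\cdot)/\tau)$ for every $s$.

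When $A=2$, (PG) is a special case of (NPG) with suitable step sizes $\alpha_t(s)$ (see Lemma 1). Our convergence results use the usual condition that every state keeps being trained.

**Assumption 1.** For every state $s$, we have $\sum_t\alpha_t(s)=\infty$ in (NPG), or $\sum_t\nu_t(s)=\infty$ in (PG).

On-policy (PG) satisfies this assumption whenever $\rho$ has full support.

### 2.2 Existing Guarantees

Suppose that $Q_t$ in (NPG) were replaced by the entropy-regularized action value. Each step would then increase $\langle\pi,Q_t\rangle+\tau\mathcal H(\pi)$ at every state. By soft policy improvement, the regularized values would never decrease (see, e.g., Cen et al., 2022). The ordinary values could therefore never drop by more than $\tau H\log A$, for any discount factor and any step sizes in $[0,1]$.

For the ordinary critic, the standard inequality

$$
\langle\mathrm{softmax}(q/\tau),q\rangle\ge\max_aq(a)-\tau\log A\tag{1}
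$$

shows that every fixed point satisfies $V^\pi\ge V^*-\tau H\log A$. Boltzmann value iteration has the same fixed points and eventually stays within $\mathcal O(\tau)$ of $V^*$ (Pan et al., 2019). We will show that the policy updates have no such guarantee when $\gamma>\gamma_A$.

## 3 Stability up to the Threshold

### 3.1 Approximate Monotonicity

**Theorem 1 (Approximate Monotonicity).** Let $\gamma\le\gamma_A$. Run (NPG) with arbitrary step sizes, or (PG) with $A=2$ and arbitrary state weights. Then for every state $s$ and all $i\le j$,

$$
V_i(s)-V_j(s)\le\frac{(A-1)\tau}{1-\gamma}\le(2A-1)\tau.
$$

**Corollary 1.** If Assumption 1 also holds, then $\liminf_tV_t(s)\ge V^*(s)-(A+\log A)\tau H$ for every $s$.

**Remark:** Theorem 1 bounds the drop over an arbitrarily long interval. The bound does not depend on the number of states or on the initial policy.

**Intuition and Novelty for Proving Theorem 1:** Adding up the losses of single steps gives a bound that grows with time. We instead compare $\pi_i$ and $\pi_j$ directly. Probability mass that stays on one action suffers a downstream drop once. Mass that moves can suffer it twice, before and after the move. An entropy inequality offsets this second loss as long as the discounted downstream drop is at most $A\tau$. That condition is preserved by induction when $\gamma\le\gamma_A$.

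### 3.2 Global Convergence

**Theorem 2 (Global Convergence).** Let $A=2$ and $\gamma\le2/3$. For every $\tau>0$, the fixed point is unique. Under Assumption 1, both (PG) and (NPG) converge to it from every initial policy.

**Intuition and Novelty for Proving Theorem 2:** Let $W$ be the size of the limiting oscillation of the values. At each state, the successor values contribute at most $\gamma W$ to this oscillation. The changing policy contributes less than $\gamma W/2$, provided that $0<\gamma W\le2\tau$. This estimate fails for large oscillations, but Theorem 1 excludes those. Hence $W>0$ would imply $W<\frac32\gamma W\le W$.

## 4 Collapse and Non-convergence above the Threshold

### 4.1 Recurrent Collapse

A *visit* to a state consists of $N$ consecutive updates at that state alone. The updates are either (NPG) steps with a fixed $\alpha\in(0,1]$ or (PG) steps with a fixed $\eta$.

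**Theorem 3 (Recurrent Collapse).** Fix $A\ge2$, $\gamma>\gamma_A$ and $\epsilon>0$. For every sufficiently small $\tau$, there are an MDP with $\tau^{-\mathcal O(1)}$ states, a periodic order of visits covering all states, and a state $s$ with the following property. From the uniform initial policy, and for all sufficiently large $N$,

$$
V_t(s)\ge H-\epsilon\ \text{ infinitely often},\qquad V_t(s)\le\epsilon\ \text{ infinitely often}.
$$

For (NPG), $N=\mathcal O(\alpha^{-1}\log(1/\tau))$ suffices, and $N=1$ suffices when $\alpha=1$. For (PG), $N=\eta^{-1}e^{\mathcal O(1/\tau)}$ suffices. The hidden constants depend only on $A$, $\gamma$ and $\epsilon$.

**Implications of Theorem 3:** With two actions, convergence holds for all MDPs, all $\tau$ and all schedules satisfying Assumption 1 **if and only if $\gamma\le2/3$**. With $A$ actions, (NPG) admits a uniform $\mathcal O(\tau)$ bound on value drops **if and only if $\gamma\le\gamma_A$**.

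**Intuition and Novelty for Proving Theorem 3:** Take two copies of a subproblem whose value can drop by $F$. Add a parent state whose preferred action leads to the first copy. Its other $A-1$ actions cost $\gamma F$ and lead to the second copy.

Let the first copy drop. The parent's actions are now tied, so even a tiny bonus moves its policy to uniform. Next, let the second copy drop before the parent is trained again. The parent has lost

$$
\gamma F+\tfrac{A-1}{A}\,\gamma F=(\gamma/\gamma_A)F.
$$

A tree of depth $\mathcal O(\log(1/\tau))$ therefore amplifies a loss of order $\tau$ to a constant. We connect three such trees, as in a ring oscillator, so that the collapse of one resets the next.

### 4.2 On-Policy Updates

Theorem 3 chooses the order of training. The next two results use the algorithm's own state distribution. Let $J(\pi)=\sum_s\rho(s)V^\pi(s)$.

**Theorem 4 (On-Policy Collapse).** Fix $A\ge2$, $\gamma>\gamma_A$ and $\epsilon>0$. For every sufficiently small $\tau$, there are an MDP, an initial distribution $\rho$ and a policy $\pi_0$ with $J(\pi_0)\ge H-\epsilon$ such that, for every sufficiently small $\eta$, on-policy (PG) reaches a policy with $J(\pi_t)\le\epsilon$.

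**Remark:** By Theorems 1 and 4, the exact collapse threshold of two-action on-policy (PG) is $2/3$. The construction uses a nearly deterministic initial policy, and we do not claim a polynomial bound on its number of states.

**Intuition and Novelty for Proving Theorem 4:** A nearly deterministic softmax policy barely changes for a long time and then changes abruptly. It can therefore act as a timer. We choose initial logits and learning speeds so that the states of the tree switch in the required order. The speeds are then realized by duplicating states.

**Theorem 5 (On-Policy Non-convergence).** Let $\gamma\ge0.84$ and $\tau\le0.4$. There is a deterministic two-action MDP with a unique fixed point on which each of the following fails to converge from Lebesgue-almost every initial policy:

1. (PG) with any $\eta\in(0,2/\tau]$, where $\nu_t$ is either the discounted occupancy of $\pi_t$ from the uniform distribution or the stationary distribution of $\pi_t$;
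2. (NPG) with any common step size $\alpha_t(s)\equiv\alpha\in(0,1]$.

**Comparison with Existing Works:** Theorem 5 covers both the gradient update and the idealized iteration discussed by Neu et al. (2017). The instability observed by Asadi and Littman (2017) for SARSA comes from sampling noise that moves the iterates between two fixed points. Our example has no noise and only one fixed point. To our knowledge, Theorems 3 and 4 are the first to show that the loss caused by the bonus need not vanish with $\tau$, even with exact tabular updates. On the positive side, Perkins and Precup (2002) require a policy improvement map with a small Lipschitz constant, which here means a large $\tau$. Theorem 2 holds for every $\tau$.

## 5 Conclusion

We have proved that policy gradient with an entropy bonus need not converge, and that an arbitrarily small bonus can destroy almost all of the return. With two actions, $2/3$ is the exact discount threshold both for collapse and for convergence under arbitrary state weights. For natural gradient updates with $A$ actions, the collapse threshold is $A/(2A-1)$.

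Two finer questions remain open. We have not determined whether strictly on-policy two-action updates always converge eventually when $2/3<\gamma<0.84$. For $A\ge3$, we have not determined the convergence threshold or extended Theorem 1 to (PG).

# Appendix

## A Related Works

**Entropy in Policy Optimization:** Schulman et al. (2017a) distinguish the bonus studied here from the gradient of the regularized return. O'Donoghue et al. (2017) relate its stationary policies to action values. Zhang et al. (2026) also leave the critic unregularized, but add an entropy term with fixed state weights, so that their actor has a fixed objective.

**Boltzmann Backups:** Littman (1996) showed that the Boltzmann operator is not a non-expansion. Song et al. (2019) and Pan et al. (2019) bound the error of the corresponding value iteration. These bounds concern value iterates, and do not control the values of the policies generated by (PG) or (NPG).

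**State Weights and Asynchrony:** Laroche and Tachet des Combes (2021) prove convergence of unregularized tabular policy updates under general state weights. Williams and Baird (1993) give cycling examples for asynchronous policy iteration with incomplete policy evaluation. Nota and Thomas (2020) show that dropping the discount from the state weights can lead to a bad policy when states share parameters. Our examples use exact evaluation and separate parameters at every state.

## B Supporting Lemmas

### B.1 Scalar Form of the Updates

Call a state *symmetric* if actions $1,\dots,A-1$ have identical rewards, transitions and initial probabilities. Both updates keep these probabilities equal. Every state is symmetric when $A=2$. At a symmetric state, define

$$
z=\log\frac{\pi(1|s)}{\pi(0|s)},\qquad p=1-\pi(0|s)=\sigma_A(z)\overset{\rm def}{=}\frac{(A-1)e^z}{1+(A-1)e^z},\qquad\Delta=Q^\pi(s,1)-Q^\pi(s,0).
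$$

**Lemma 1.** At a symmetric state, both updates take the form

$$
z_{t+1}=(1-\alpha_t)z_t+\alpha_t\Delta_t/\tau.\tag{2}
$$

For (PG), $\alpha_t=\frac{A}{A-1}\eta\tau\nu_t(s)p_t(1-p_t)\in[0,1]$. Moreover, $|z_t|\le\max\{|z_0|,H/\tau\}$, so (PG) has $\alpha_t\ge c\,\nu_t(s)$ for some $c>0$ independent of $t$.

*Proof.* For (NPG), take logarithms. For (PG), the derivative of the bracket with respect to $\theta(s,a)$ is $\pi(a|s)[\psi(a)-\langle\pi(\cdot|s),\psi\rangle]$, where $\psi=Q(s,\cdot)-\tau\log\pi(\cdot|s)$. This equals $-p(1-p)(\Delta-\tau z)$ for $a=0$ and $\frac{p(1-p)}{A-1}(\Delta-\tau z)$ for $a=1$. Subtracting gives Eq. (2), with $\alpha_t\le\eta\tau/2\le1$. Since $|\Delta_t|\le H$, the bound on $z_t$ follows by induction. It keeps $p_t(1-p_t)$ bounded away from zero. ∎

### B.2 Unrolling the Updates

Fix a state and omit it from the notation. For $i<j$, iterating (NPG) gives

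$$
\pi_j\ \propto\ \pi_i^{\lambda}\exp[(1-\lambda)\bar Q/\tau],\qquad\lambda=\prod_{t=i}^{j-1}(1-\alpha_t),\tag{3}
$$

where $\bar Q$ is a convex combination of $Q_i,\dots,Q_{j-1}$.

**Lemma 2.** Let $v=\frac12\|\pi_i-\pi_j\|_1$. Then $\langle\pi_i-\pi_j,\bar Q\rangle\le\tau(A-1-Av)$.

*Proof.* If $\lambda=1$, then $\pi_i=\pi_j$ and the claim is trivial. Otherwise, Eq. (3) implies

$$
\langle\pi_j-\pi_i,\ \bar Q/\tau-\log\pi_j\rangle=\tfrac{\lambda}{1-\lambda}\langle\pi_j-\pi_i,\ \log\pi_j-\log\pi_i\rangle\ge0.
$$

Therefore,

$$
\frac{\langle\pi_i-\pi_j,\bar Q\rangle}{\tau}\le\sum_{a,b}\pi_i(a)\pi_j(b)\log\frac{\pi_j(a)}{\pi_j(b)}\overset{(a)}{\le}A\langle\pi_i,\pi_j\rangle-1\overset{(b)}{\le}A(1-v)-1,
$$

where (a) uses $\log x\le x-1$, and (b) uses $\pi_i(a)\pi_j(a)\le\min\{\pi_i(a),\pi_j(a)\}$. ∎

Call a nonempty compact set $\mathcal K$ of policies *self-supporting* if, for every $\pi\in\mathcal K$ and every $s$,

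$$
\pi(\cdot|s)=\mathrm{softmax}(\bar Q/\tau)\quad\text{for some }\bar Q\in\mathrm{conv}\{Q^{\pi'}(s,\cdot):\pi'\in\mathcal K\}.
$$

Its *width* is $W=\max_{\pi,\pi'\in\mathcal K}\|V^\pi-V^{\pi'}\|_\infty$.

**Lemma 3.** Under Assumption 1, the set of limit points of (NPG) is self-supporting.

*Proof.* This set $\mathcal K$ is nonempty and compact, and the distance from $\pi_t$ to $\mathcal K$ tends to zero. Fix $s$, $\pi\in\mathcal K$ and $\xi>0$. By continuity of $Q^\pi$, we can choose $i$ so that every $Q_t(s,\cdot)$ with $t\ge i$ is within $\xi$ of the convex hull above. The same then holds for $\bar Q$ in Eq. (3).

Let $j\to\infty$ along a subsequence on which $\pi_j\to\pi$ and $\bar Q$ converges. Assumption 1 gives $\lambda\to0$. Thus $\pi(\cdot|s)=\mathrm{softmax}(\bar Q/\tau)$ for a vector $\bar Q$ within $\xi$ of the hull. Let $\xi\to0$ and use compactness. ∎

### B.3 Basic Inequalities

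**Lemma 4.** For $g\in\mathbb R$ and $0<y\le2$, we have $|g|\,[\sigma_2(g+y)-\sigma_2(g-y)]<y/2$.

*Proof.* The bracket equals $\sinh y/(\cosh g+\cosh y)$. It thus suffices to prove, for $g\ge0$, that

$$
\Phi(g)\overset{\rm def}{=}\cosh g+\cosh y-2g\,\frac{\sinh y}{y}>0.
$$

Since $2\sinh(y)/y\le\sinh2$, the function $\Phi$ is nondecreasing on $[2,\infty)$. For $g\in[0,2]$,

$$
\Phi(g)=\cosh g+\sum_{k\ge0}\frac{(2k+1-2g)\,y^{2k}}{(2k+1)!}>2-2g+\frac{g^2}2+\frac{g^4}{24}+\frac{(3-2g)y^2}{6}.
$$

The right side is affine in $y^2\in[0,4]$. Its endpoint values are $\frac{(g-2)^2}{2}+\frac{g^4}{24}$ and $\frac{(g-2)^2(g^2+4g+24)}{24}$, which are both nonnegative. ∎

The next lemma describes the growth of the loss in our trees.

**Lemma 5.** Fix $\beta\in(\gamma_A,1)$ and $\epsilon>0$. There is $\delta>0$ such that the following holds for all sufficiently small $\tau$. Define $F_0=0$ and

$$
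g_k=\min\{1,\ \beta F_{k-1}+\delta\tau\},\qquad\zeta_k=\frac{\beta F_{k-1}-g_k}{\tau}-2\delta,\qquad F_k=\beta F_{k-1}+\sigma_A(\zeta_k)g_k.\tag{4}
$$

Then some $m=\mathcal O(\log(1/\tau))$ satisfies $g_m=1$, $\zeta_m\ge0$ and $F_m\ge\frac1{1-\beta}-\epsilon$.

*Proof.* Since $\beta(1+\sigma_A(0))=\beta/\gamma_A>1$, we can choose $\delta$ so that $q=\sigma_A(-3\delta)$ satisfies $\beta(1+q)>1$. Note that $\zeta_k\ge-3\delta$ for every $k$.

As long as $g_k<1$, we have $F_k=\beta(1+q)F_{k-1}+q\delta\tau$. Hence $g_k=1$ for some $k=\mathcal O(\log(1/\tau))$. At this index, $F_k\ge1+q-\delta\tau$.

Fix $F^\circ\in(1/\beta,1+q)$. For small $\tau$, this $F_k$ is at least $F^\circ$. Whenever $F_{j-1}\ge F^\circ$, we have

$$
g_j=1,\qquad\zeta_j\ge\bar\zeta\overset{\rm def}{=}\frac{\beta F^\circ-1}{\tau}-2\delta,\qquad F_j\ge1+q>F^\circ.
$$

These relations therefore hold for all $j>k$, and $F_{k+\ell}\ge\sigma_A(\bar\zeta)\frac{1-\beta^\ell}{1-\beta}$. Since $\bar\zeta\to\infty$ as $\tau\to0$, we can take $m=k+\ell$ for a large constant $\ell$. ∎

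## C Proof of Theorem 1

By Lemma 1, it suffices to consider (NPG). Define

$$
D_t=\max_s\ \max_{i\le j\le t}\,[V_i(s)-V_j(s)].
$$

Since $Q_t=r+\gamma PV_t$, we have $Q_i-Q_j\le\gamma D_t$ entrywise for all $i\le j\le t$.

We prove $D_t\le(A-1)\tau/(1-\gamma)$ by induction, starting from $D_0=0$. Suppose it holds at $t$. Since $\gamma\le\gamma_A$, it implies $\gamma D_t\le A\tau$.

Fix a state and indices $i<j\le t+1$. Let $\bar Q$ and $v$ be as in Lemma 2, and let $\mu=\min\{\pi_i,\pi_j\}$ entrywise. The nonnegative vectors $\mu$, $\pi_i-\mu$ and $\pi_j-\mu$ have total masses $1-v$, $v$ and $v$. Hence

$$
\begin{aligned}
V_i-V_j&=\langle\mu,Q_i-Q_j\rangle+\langle\pi_i-\mu,Q_i-\bar Q\rangle+\langle\pi_j-\mu,\bar Q-Q_j\rangle+\langle\pi_i-\pi_j,\bar Q\rangle\\
&\overset{(a)}{\le}(1-v)\gamma D_{t+1}+v\gamma D_t+v\gamma D_{t+1}+\tau(A-1-Av)\\
&\overset{(b)}{\le}\gamma D_{t+1}+(A-1)\tau.
\end{aligned}
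$$

Here (a) uses Lemma 2 and the fact that $\bar Q$ averages over times between $i$ and $j-1\le t$, and (b) uses $\gamma D_t\le A\tau$. Maximizing gives $(1-\gamma)D_{t+1}\le(A-1)\tau$, which completes the induction. Finally, $(A-1)/(1-\gamma_A)=2A-1$. ∎

## D Proof of Corollary 1

By Lemmas 1 and 3, the limit set $\mathcal K$ is self-supporting. Any two limit points are approached in either time order. Theorem 1 therefore gives

$$
W\le(2A-1)\tau,\qquad\gamma W\le A\tau.\tag{5}
$$

Let $\underline V(s)=\min_{\pi\in\mathcal K}V^\pi(s)=\liminf_tV_t(s)$. Take $\pi\in\mathcal K$ and its supporting vector $\bar Q$ at $s$. Then $Q^\pi(s,\cdot)\ge\bar Q-\gamma W$ and $\bar Q\ge(r+\gamma P\underline V)(s,\cdot)$. By Eq. (1),

$$
V^\pi(s)\ge\max_a\,(r+\gamma P\underline V)(s,a)-(A+\log A)\tau.
$$

Minimize over $\pi\in\mathcal K$ and iterate the Bellman optimality operator to obtain the claim. ∎

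## E Proof of Theorem 2

We first show that a self-supporting set $\mathcal K$ of width $W\le3\tau$ consists of one fixed point.

Suppose that $W>0$, and let $y=\gamma W/\tau\in(0,2]$. Let $M(s)$ be the midpoint of the range of $V^\pi(s)$ over $\mathcal K$. Choose $s,\pi,\pi'$ with $V^\pi(s)-V^{\pi'}(s)=W$, and set

$$
c=(r+\gamma PM)(s,\cdot),\qquad g=\frac{c(1)-c(0)}{\tau}.
$$

The action value vectors at $s$ of all policies in $\mathcal K$ are within $\gamma W/2$ of $c$ in the maximum norm. So are their convex combinations. Hence $\pi(1|s)$ and $\pi'(1|s)$ both lie in $[\sigma_2(g-y),\sigma_2(g+y)]$. It follows that

$$
W\le\gamma W+\langle\pi(\cdot|s)-\pi'(\cdot|s),c\rangle\le\gamma W+\tau|g|\,[\sigma_2(g+y)-\sigma_2(g-y)]\overset{(a)}{<}\tfrac32\gamma W\le W,
$$

where (a) uses Lemma 4. This is a contradiction, so $W=0$. All policies in $\mathcal K$ then have the same action values. Since $\mathcal K$ is self-supporting, it consists of one fixed point.

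By Lemma 3 and Eq. (5), this applies to the limit set, which proves convergence.

For uniqueness, any two fixed points form a self-supporting set. By Eq. (1), both value functions lie between $V^*-\tau H\log2$ and $V^*$. As $H\le3$, the width is at most $3\tau$, so the two points coincide. ∎

## F Proof of Theorem 3

In this section and the next, we use rewards in $[-1,0]$, so all values lie in $[-H,0]$. Adding $1$ to every reward adds $H$ to every value and leaves the updates unchanged.

**The MDP.** Choose $\kappa\in(0,1)$ so small that $\beta=\gamma(1-\kappa)$ satisfies $\beta>\gamma_A$ and $\frac1{1-\beta}\ge H-\epsilon/2$. Apply Lemma 5 with accuracy $\epsilon/2$, so that $F_m\ge H-\epsilon$. Let $Z=\gamma\kappa/(4\tau)$. Take $\tau$ small enough that

$$
Z\ge2\delta,\qquad(A-1)e^{-Z}H^2\le\delta\tau\le\epsilon.\tag{6}
$$

The states are an absorbing sink with reward $0$ and three complete binary trees, numbered $1,2,3$. Their *predecessors* are trees $3,1,2$, respectively. The nodes of each tree have heights $1,\dots,m$, and both children of a node of height $1$ are the sink. At a node of height $k$:

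- Action $0$ has reward $0$. It leads to the left child with probability $1-\kappa$, and to the sink otherwise.
- Every other action has reward $-g_k$. It leads to the right child with probability $1-\kappa$, and to the root of the predecessor tree otherwise.

There are $3\cdot2^m-2=\tau^{-\mathcal O(1)}$ states, all symmetric. Write $V_L$, $V_R$ and $V_{\rm pre}$ for the values of a node's two children and of the predecessor's root. Then

$$
V=(1-p)\beta V_L+p(-g_k+\beta V_R+\gamma\kappa V_{\rm pre}),\qquad\Delta=-g_k+\beta V_R+\gamma\kappa V_{\rm pre}-\beta V_L.\tag{7}
$$

**Value bounds.** We use three properties. Each gives a bound that holds regardless of the policy elsewhere.

- A subtree is *locked* if all its nodes have $z\le-Z$. At each of these nodes, $V\ge\beta V_L-(A-1)e^{-Z}H$. By Eq. (6), the root of the subtree has value at least $-\delta\tau$.
- A subtree is *spoiled* if each of its nodes of height $j$ has $z\ge\zeta_j$. By Eqs. (4) and (7) and induction, a spoiled subtree of height $k$ has root value at most $-F_k$.
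- A whole tree is *open* if its root has $z\ge0$. Since $g_m=1$ and $p\ge1/2$, its root value is at most $-1/2$.

A spoiled tree is open because $\zeta_m\ge0$. The sink, viewed as a subtree of height $0$, counts as both locked and spoiled.

**One visit.** By Lemma 1, all logits satisfy $|z|\le H/\tau$. The step sizes during a visit are therefore at least some $\alpha_{\min}>0$. For (NPG) we have $\alpha_{\min}=\alpha$, and for (PG) we have $\alpha_{\min}=\eta e^{-\mathcal O(1/\tau)}$. Choose $N$ so that

$$
(2H/\tau)(1-\alpha_{\min})^N\le\delta.
$$

This gives the stated bounds on $N$. By Eq. (2), the logit after a visit is within $\delta$ of a convex combination of the values of $\Delta/\tau$ during that visit.

**One sweep.** To *sweep* a subtree, recursively sweep its left subtree, visit its root, and then sweep its right subtree. We prove two claims by induction along this order.

*(i) If the predecessor is open, a sweep makes the tree locked.* When a node is visited, its left subtree is already locked. By Eq. (7), $\Delta\le-\gamma\kappa/2+\delta\tau$ throughout the visit. Hence the visit ends with $z\le-2Z+2\delta\le-Z$.

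*(ii) If the tree and its predecessor are both locked, a sweep makes the tree spoiled.* When a node of height $k$ is visited, its left subtree is already spoiled and its right subtree is still locked. By Eq. (7), $\Delta\ge\beta F_{k-1}-g_k-\delta\tau$ throughout the visit. Hence the visit ends with $z\ge\zeta_k$.

**The periodic order.** In each period, sweep the trees in the order $2,1,2,3,1,2,3$ and then visit the sink. All trees are open under the uniform policy. Writing O for open and L for locked, claims (i) and (ii) give

$$
\mathrm{OOO}\xrightarrow{2}\mathrm{OLO}\xrightarrow{1}\mathrm{LLO}\xrightarrow{2}\mathrm{LOO}\xrightarrow{3}\mathrm{LOL}\xrightarrow{1}\mathrm{OOL}\xrightarrow{2}\mathrm{OLL}\xrightarrow{3}\mathrm{OLO}.
$$

The first sweep of the next period preserves OLO by (i), so the pattern repeats forever. In every period, tree $1$ is locked after the second sweep and spoiled after the fifth. Its root value is at least $-\epsilon$ at the first of these times and at most $-H+\epsilon$ at the second. ∎

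## G Proof of Theorem 4

Apply Lemma 5 with $\beta=\gamma$, so that $F_m\ge H-\epsilon/2$. Use a single tree from Appendix F with $\kappa=0$. Give each node $s$ a *speed* $w_s>0$, and consider the flow

$$
\dot z_s=w_s\,R_s(z)\,p_s(1-p_s)\,(\Delta_s-\tau z_s).\tag{8}
$$

Here $R_s(z)$ is the probability of reaching $s$ from the root. Since $|\Delta_s|\le H$, solutions exist for all $t\ge0$ and satisfy $|z_s(t)|\le\max\{|z_s(0)|,H/\tau\}$. Let $J(t)$ be the root value.

**Claim.** For every height $k\le m$ and every $\xi\in(0,1)$, there are speeds and initial logits such that

$$
J(t)\ge-\xi\ \text{ for }0\le t\le1-\xi,\qquad J(1)\le-F_k.
$$

The claim is trivial for $k=0$. Suppose it holds for $k-1$. Write $z,p,w$ for the variables at the new root, and define

$$
u(t)=\int_0^t(1-p),\qquad v(t)=\int_0^tp.
$$

The reaching probabilities in the two subtrees are multiplied by $1-p$ and $p$. So the subtrees follow their own flows (8), with clocks $u$ and $v$. Configure the left subtree by the induction hypothesis with a small tolerance $\xi_1$, and let $J_L(u)$ be its value.

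**Step 1: Time the root.** Temporarily replace the value of the right subtree by $0$. Then

$$
\dot z=wp(1-p)\,[D(u)-\tau z],\qquad D(u)\overset{\rm def}{=}-g_k-\gamma J_L(u)\ge-1.
$$

Fix $B>1/\tau$ with $\sigma_A(-B)\le\xi_1$. For each $w$, define the initial logit by solving

$$
\frac{dz}{du}=w\,\sigma_A(z)[D(u)-\tau z]
$$

backward to $u=0$, starting from $z=-B$ at $u=1$. The right side is positive and bounded on $z\le-B$. So this solution exists and has $p\le\xi_1$ for all $u\le1$. The time $t_1$ at which $u=1$ satisfies $1\le t_1\le1/(1-\xi_1)$.

Now use the rescaled time $w(t-t_1)$. As $w\to\infty$, the logit converges on bounded intervals to the solution of $z'=p(1-p)[D(1)-\tau z]$ started at $-B$. This solution tends to $D(1)/\tau$, and $D(1)/\tau\ge\zeta_k+2\delta$ by Eq. (4).

Hence there is a constant $C_0$ such that $z(T)\ge\zeta_k+\delta$ at $T=t_1+C_0/w$, for all large $w$. Also $u(T)\to1$ as $w\to\infty$. Since $\sigma_A(\zeta_k+\delta)>\sigma_A(\zeta_k)$ and $g_k>0$, we can fix $w$ so large that $T\le t_1+\xi_1$ and

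$$
(1-p(T))\,\gamma J_L(u(T))-p(T)\,(g_k+\gamma F_{k-1})<-F_k.\tag{9}
$$

Let $v^*=v(T)>0$.

**Step 2: Insert the right subtree.** Configure it by the induction hypothesis with tolerance $\xi_2$, and let $J_R$ be its value under its own flow. Divide its speeds by $v^*$. With $v\in[0,v^*]$ as the independent variable, the true system is

$$
\frac{du}{dv}=\frac{1-p}{p},\qquad\frac{dz}{dv}=w(1-p)\big[D(u)+\gamma J_R(v/v^*)-\tau z\big].
$$

It differs from the system of Step 1 only through $J_R$, and

$$
\int_0^{v^*}|J_R(v/v^*)|\,dv\le v^*(1+H)\xi_2.
$$

The pair $(u,z)$ stays in a compact set independent of $\xi_2$, on which the vector field of Step 1 is Lipschitz. By Grönwall's inequality, $(u,z)$ converges uniformly on $[0,v^*]$ to the solution of Step 1 as $\xi_2\to0$.

Let $T'$ be the time at which $v=v^*$ in the true system. Since $t=u+v$, we have $T'\to T$. For small $\xi_2$, two conclusions follow.

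- At time $T'$, the right subtree has value $J_R(1)\le-F_{k-1}$. By Eq. (9), $J(T')\le-F_k$.
- For $t\le1-\xi_1$, we have $u\le1-\xi_1$. Thus $J_L(u)\ge-\xi_1$, and the uniform convergence gives $p\le2\xi_1$. Hence $J(t)\ge-(1+2H)\xi_1$.

Multiply all speeds by $T'$, which moves time $T'$ to time $1$. Since $T'\le(1-\xi_1)^{-1}+2\xi_1$ for small $\xi_2$, a sufficiently small initial choice of $\xi_1$ proves the claim.

**Step 3: Remove the speeds.** We duplicate states, a device also used by Li et al. (2023) to control learning speeds. Apply the claim with $k=m$ and $\xi\le\epsilon/2$. Let $h(s)$ be the depth of node $s$. By continuous dependence on parameters, we can perturb the speeds so that every $\gamma^{h(s)}/w_s$ is rational, while keeping $J(1)<-H+\epsilon$. Choose $C>0$ so that all $n_s=C\gamma^{h(s)}/w_s$ are integers.

Replace each node $s$ by $n_s$ copies with identical initial logits. Every transition into $s$ now selects a uniformly random copy. Let $\rho$ be uniform over the copies of the root. By symmetry, copies keep identical logits under on-policy (PG). Each copy of $s$ has occupancy

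$$
\frac{(1-\gamma)\gamma^{h(s)}R_s}{n_s}=\frac{1-\gamma}{C}\,w_sR_s.
$$

By Lemma 1, on-policy (PG) is exactly the Euler scheme for Eq. (8) with step $\frac{\eta A(1-\gamma)}{(A-1)C}$. This scheme converges uniformly on $[0,1]$ as $\eta\to0$. So for all small $\eta$, the return starts at $-\epsilon$ or above and later falls below $-H+\epsilon$. ∎

## H Proof of Theorem 5

**The MDP.** Let $b=\log11$, and let $n$ be a large even integer. The states are the integers modulo $2n$. Action $1$ has reward $b\tau\le1$ and moves from $s$ to $s+1$. Action $0$ has reward $0$ and moves from $s$ to $s+1+n$.

For any policy, set $x_s=[V(s)-V(s+n)]/\tau$. Then $x_{s+n}=-x_s$, and the Bellman equation gives

$$
\Delta_s/\tau=b+\gamma x_{s+1},\qquad x_s=b(p_s-p_{s+n})+\gamma(p_s+p_{s+n}-1)\,x_{s+1}.\tag{10}
$$

**The fixed point is unique.** At a fixed point,

$$
V(s)=\tfrac12[Q(s,0)+Q(s,1)]+\tau f(\Delta_s/\tau),\qquad f(u)=\tfrac u2\tanh\tfrac u2.
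$$

The first term is the same at $s$ and $s+n$. Hence $x_s=f(b+\gamma x_{s+1})-f(b-\gamma x_{s+1})$. The function $f$ is even and strictly increasing on $[0,\infty)$, and $b>0$. So $x_s$ and $x_{s+1}$ have the same sign. Since $x_{s+n}=-x_s$, this forces $x\equiv0$.

Conversely, $z^*\equiv b$ is a fixed point by Eq. (10). It is thus the only one, and it has $p_s\equiv11/12$.

**The fixed point is unstable.** By Lemma 1, every algorithm in the theorem iterates a map

$$
G(z)_s=z_s+\alpha_s(z)\,[\Delta_s(z)/\tau-z_s],
$$

where each $\alpha_s$ is real-analytic with values in $(0,1]$. For stationary weights, this uses the fact that every softmax policy induces an irreducible chain. By translation symmetry, $\alpha_s(z^*)=\alpha^*$ does not depend on $s$. We have $\alpha^*<1$, except for (NPG) with $\alpha=1$.

Let $K$ be the Jacobian of $\Delta/\tau$ at $z^*$, so that $DG(z^*)=(1-\alpha^*)I+\alpha^*K$. Linearizing Eq. (10) shows that the vectors $(\omega^s)_s$ with $\omega^{2n}=1$ form an eigenbasis of $K$. The eigenvalue is $0$ when $\omega^n=1$. When $\omega^n=-1$, it is

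$$
\mu(\omega)=\frac{\frac{11b}{72}\,\gamma\omega}{1-\frac56\gamma\omega}.
$$

Since $\frac{11b}{72}+\frac56>1.199$ and $\gamma\ge0.84$, this formula gives $\mu(1)>1$. Choose $n$ so large that $\mathrm{Re}\,\mu(e^{\mathrm i\pi/n})>1$. Then $DG(z^*)$ has an eigenvalue of modulus greater than $1$. Since $n$ is even, every $\omega$ with $\omega^n=-1$ is nonreal, and so is $\mu(\omega)$. Hence $DG(z^*)$ is invertible when $\alpha^*<1$.

**Almost no trajectory converges.** The logits are bounded by Lemma 1. If the policies converge, the logits therefore converge to a fixed point of $G$, which must be $z^*$.

Following Lee et al. (2019), we use the center-stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. Suppose a $C^1$ local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than $1$. Then all points whose forward orbits stay in a sufficiently small neighborhood of that point lie in a $C^1$ embedded disc $\mathcal D$ of positive codimension.

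Suppose $\alpha^*<1$. Every initial point whose orbit converges lies in $\bigcup_{t\ge0}G^{-t}(\mathcal D)$. The function $\det DG$ is real-analytic and nonzero at $z^*$, so it vanishes only on a null set. Away from that set, $G$ is a local diffeomorphism. Thus preimages of null sets are null, and the union above is null.

Suppose $\alpha^*=1$. By Eq. (10), $G=\Delta/\tau$ maps into the affine space

$$
E=\{z:z_s+z_{s+n}=2b\text{ for all }s\}.
$$

Its directions correspond to the eigenvectors with $\omega^n=-1$, on which $K$ is invertible. The preceding argument applies to $G|_E$, so the convergent initial points in $E$ form a null subset of $E$. The analytic map $G:\mathbb R^{2n}\to E$ has a surjective derivative at $z^*$, and hence almost everywhere. The preimage of this null subset is therefore null as well. ∎
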